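# One gradient determines the Wasserstein distributional robustness of neural networks to first order

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a neural network under the worst attack in a $p$-Wasserstein ball of radius $\delta$ is expensive to evaluate. Bai, He, Jiang and Obłój proposed a lower bound that needs one gradient per image and holds up to $o(\delta)$ under a separation assumption. We show that the same number of network evaluations determines the adversarial accuracy from both sides up to $o(\delta)$, with no assumption on the data. This holds for ReLU and smooth networks with arbitrary weights and almost every bias, for every norm and every $1<p\le\infty$. Averaged over biases, the error is $O(\delta^{2p/(p+1)})$ uniformly in the data distribution. No estimate based on logits and input gradients at the clean data has a better exponent. We also give an attack and a certificate that enclose the adversarial accuracy at every budget, and whose gap is $o(\delta)$ for $p\ge2$ and almost every bias.

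## 1 Introduction

A classifier is rarely deployed on exactly the distribution on which it was tested. One way to measure its tolerance to such changes is to let an adversary transport the data, with a budget $\delta$ in the $p$-Wasserstein distance (Staib and Jegelka, 2017; Sinha et al., 2018). The lowest accuracy the adversary can force is the *adversarial accuracy* $A_\delta$. The case $p=\infty$ is the usual pointwise threat model.

The main result of Bai et al. (2023, Theorem 5.1) is an asymptotic lower bound of the form
$$A_\delta/A_0\ \ge\ 1-C_0\delta+o(\delta), \tag{1}$$
where $C_0$ is computed from the loss and its input gradient at the clean images. It is very cheap to evaluate, but it is one-sided and rests on a separation assumption. A second approach expresses $A_\delta$ exactly through the distances of the images to misclassification (Ho-Nguyen and Wright, 2023; Le et al., 2025; Yam and Lau, 2026; Xu et al., 2026). For a deep network these distances have to be bounded by iterative attacks and verifiers. We know of no earlier guarantee that a fixed number of network evaluations per image locates $A_\delta$ to within $o(\delta)$ for general data.

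We make three contributions. **1)** We replace (1) by an equality $A_\delta=\overline A_\delta+o(\delta)$, where $\overline A_\delta$ needs one forward and one backward pass per image. It holds for every data distribution and every $p>1$, outside a null set of biases. **2)** With one more forward pass we obtain bounds $A^l_\delta\le A_\delta\le A^u_\delta$ that hold without remainder, and we prove that they meet to first order when $p\ge2$. **3)** We identify the optimal error exponent $2p/(p+1)$, and show that neither the condition $p>1$ nor the exceptional set of biases can be removed.

## 2 Related Work

**Adversarial Attack.** Linearizing the margin to estimate the distance to the decision boundary is the basic step of DeepFool (Moosavi-Dezfooli et al., 2016) and, with pixel constraints, of FAB (Croce and Hein, 2020). Le et al. (2025) and Yam and Lau (2026) first search for misclassified points and then allocate the transport budget optimally. Our attack is a one-step instance of that scheme. Yam and Lau also test one-step DeepFool margins empirically. Our contribution is the error analysis.

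**Robust Performance Bounds.** Certified radii have been derived from Lipschitz constants (Hein and Andriushchenko, 2017), from linear regions (Croce et al., 2019) and from curvature bounds (Singla and Feizi, 2020). Our radius combines these three ideas. Yam and Lau (2026) and Xu et al. (2026) turn certified radii into distributional certificates. The latter pass from a sample to the population through a confidence band for the distance distribution, as we do in Corollary 5.4.

**Distributionally Robust Optimization (DRO).** The reduction of a worst-case probability to distances goes back to Blanchet and Murthy (2019) and Gao and Kleywegt (2023). Its knapsack form appears in Ho-Nguyen and Wright (2023). Expansions for differentiable losses are given by Bartl et al. (2021) and Sauldubois (2026). For the 0–1 loss, Yang and Gao (2022) and Yam and Lau (2026, Proposition 3) obtain power laws in the budget from hypotheses on the mass near the decision boundary. The exponent $p/(p+1)$ in Theorem 5.1(iii) is therefore not new. We show that the expansion needs no such hypothesis for almost every bias.

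**Generic Networks.** We write networks in a variant of the abs-normal form of Griewank (2013). Hanin and Rolnick (2019) averaged over biases to study linear regions. Lemma B.1 is a constrained version of the Morse–Sard theorem for finite selections of Barbet et al. (2013).

## 3 Preliminaries

**Image Classification Task.** Let $\mathcal X=[0,1]^n$ carry an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and let $\mathcal Y=\{1,\dots,m\}$ with $m\ge2$. Labelled images $z=(x,y)$ have an arbitrary law $P$, and $P_y=P(\cdot\times\{y\})$. A network $f$ with an affine last layer has margin
$$g(x,y)=f(x)_y-\max_{j\ne y}f(x)_j .$$
The correctly classified set is $S=\{g>0\}$ and the clean accuracy is $A=P(S)$.

**Wasserstein Distances.** The distance between $(x,y)$ and $(x',y')$ is $\|x-x'\|$ if $y=y'$ and $\infty$ otherwise. Let $B_\delta(P)$ be the closed ball for the associated distance $\mathcal W_p$, and put
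$$A_\delta=\inf_{Q\in B_\delta(P)}Q(S).$$
We write $1/p+1/q=1$, read $p/(p+1)$ as $1$ when $p=\infty$, and set $\min\emptyset=\infty$.

**Budget Allocation.** For a finite measure space $(\Omega,\nu)$ and a cost $c:\Omega\to(0,\infty]$, let $F_c(t)=\nu(c\le t)$. Define
$$\mathsf K_\delta(c)=\sup\Big\{\int w\,d\nu:\ 0\le w\le1,\ \int w\,c^p\,d\nu\le\delta^p\Big\}$$
for $p<\infty$, with $0\cdot\infty=0$, and $\mathsf K_\delta(c)=F_c(\delta)$ for $p=\infty$. We write $\mathsf K_\delta(c;E)$ when $\nu$ is restricted to $E$. Unless stated otherwise, $(\Omega,\nu)=(S,P)$. With
$$\rho(z)=\min\{\|x'-x\|:\ x'\in\mathcal X,\ g(x',y)\le0\},$$
the known reduction, recalled in Appendix A, is
$$A_\delta=A-\mathsf K_\delta(\rho). \tag{2}$$

## 4 Wasserstein Distributional Robustness: estimates, certificates and attacks

**Network Structure.** We fix the weights and let a vector $b$ of biases range over a Euclidean space.

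**Assumption 4.1.** For each label $y$, the margin $g(x,y)$ is the last coordinate of the solution $s\in\mathbb R^D$ of
$$s=\beta(b)+\psi(x)+\Lambda s^+ .$$
Here $\psi\in C^\infty(\mathbb R^n;\mathbb R^D)$, the matrix $\Lambda$ is strictly lower triangular, and $\beta$ is a surjective linear map. All three may depend on $y$.

The assumption holds, at any depth and for any weights, in two standard cases:

- ReLU networks, where $b$ consists of all the biases;
- networks with a smooth activation such as SiLU, GELU or softplus, where $b$ is the output bias alone.

To see this, list the ReLU pre-activations in order, if there are any. Enumerate the wrong classes as $j_1,\dots,j_{m-1}$ and set $M_1=f_{j_1}$ and $M_i=M_{i-1}+(f_{j_i}-M_{i-1})^+$. Append the coordinates $f_{j_i}-M_{i-1}$ for $2\le i<m$, and finally $g=f_y-M_{m-1}$. Then $\beta(b)$ consists of the ReLU biases and the differences between the other output biases and that of class $j_1$, so $\beta$ is surjective.

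**Activation Patterns.** A *pattern* of label $y$ is a pair $\alpha=(y,\epsilon)$ with $\epsilon\in\{0,1\}^{D-1}$. With $E_\alpha=\operatorname{diag}(\epsilon,0)$, define
$$s^\alpha(x)=(I-\Lambda E_\alpha)^{-1}(\beta(b)+\psi(x)),\qquad g_\alpha=s^\alpha_D,\qquad \gamma_\alpha=\min_{i<D}\,(2\epsilon_i-1)s^\alpha_i .$$
The forward pass at $z$ produces the pattern $\alpha(z)$ with $\epsilon_i=\mathbf 1\{s_i>0\}$. Since the triangular system has a unique solution,
$$\gamma_\alpha(x)\ge0\ \Rightarrow\ g(x,y)=g_\alpha(x),\qquad\qquad \gamma_\alpha(x)>0\ \Rightarrow\ \alpha=\alpha(z). \tag{3}$$
The forward pass also gives $\gamma(z):=\gamma_{\alpha(z)}(x)=\min_{i<D}|s_i|$. The backward pass gives $\nabla g(z):=\nabla g_{\alpha(z)}(x)$.

Fix $L>0$ such that all $g(\cdot,y)$ and all $s_i^\alpha$ are $L$-Lipschitz on $\mathcal X$. Fix $H\ge0$ such that, for all $\alpha$ and all $x,x'\in\mathcal X$,
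$$|g_\alpha(x')-g_\alpha(x)-\langle\nabla g_\alpha(x),x'-x\rangle|\le H\|x'-x\|^2 .$$
Both constants are chosen independently of $b$, and crude upper bounds suffice. For ReLU networks one may take $H=0$.

We call $b$ *regular* if for every $(x,y)$ there is $x'\in\mathcal X$ such that $\langle\nabla g_\alpha(x),x'-x\rangle<0$ for all patterns $\alpha$ of label $y$ with $g_\alpha(x)=0$. This notion does not involve $P$.

**One-Gradient Radii.** For $z\in S$ let $\ell_z(x')=g(z)+\langle\nabla g(z),x'-x\rangle$ and
$$\omega_z(t)=\max\{\langle\nabla g(z),x-x'\rangle:\ x'\in\mathcal X,\ \|x'-x\|\le t\}.$$
The function $\omega_z$ is concave and nondecreasing with $0\le\omega_z(t)\le Lt$, so it is $L$-Lipschitz. Its slope $a(z)$ at $0$ equals $\|\nabla g(z)\|_*$ when $x$ is interior to $\mathcal X$. We use three radii.

- The *estimate* is $\tau(z)=\min\{t\ge0:\omega_z(t)\ge g(z)\}$, the distance from $x$ to $\mathcal X\cap\{\ell_z\le0\}$.
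- The *certificate* is $\rho^l=\max\{g/L,\ \min\{\gamma/L,\tau_H\}\}$, where $\tau_H(z)=\min\{t\ge0:\omega_z(t)+Ht^2\ge g(z)\}$.
- The *attack* takes a point $T(z)$ nearest to $x$ in $\mathcal X\cap\{\ell_z\le-4H\tau(z)^2\}$. We set $\rho^u(z)=\|T(z)-x\|$ if $\tau(z)<\infty$ and this point exists and is misclassified. Otherwise $\rho^u(z)=\infty$.

We choose $T$ Borel in $(b,z)$. When $g_\alpha(x)>0$, we define $\tau_\alpha(x)$ like $\tau$, using the linearization of $g_\alpha$ at $x$.

Clearly $g/L\le\rho\le\rho^u$. If $\rho<\gamma/L$, then by (3) the margin equals $g_{\alpha(z)}$ at the nearest misclassified point, and so $\tau_H\le\rho$. Hence $\rho^l\le\rho$ always. Put
$$\overline A_\delta=A-\mathsf K_\delta(\tau),\qquad A^l_\delta=A-\mathsf K_\delta(\rho^l),\qquad A^u_\delta=A-\mathsf K_\delta(\rho^u).$$
By (2), for every $b$, $P$ and $\delta$,
$$A^l_\delta\le A_\delta\le A^u_\delta . \tag{4}$$
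The value $A^u_\delta$ is the accuracy after moving an optimal fraction $w(z)$ of each image to $T(z)$. On a finite data set, sorting the radii gives all three quantities for all budgets.

## 5 Performance Bounds

**Bounds on Adversarial Accuracy.** The following is our main result. When $A>0$, division by $A$ gives the corresponding statements for the ratio $\mathcal R_\delta=A_\delta/A$ studied by Bai et al. in parts (ii)–(iv).

**Theorem 5.1.** *Let Assumption 4.1 hold and let $1<p\le\infty$.*

*(i) The regular biases form an open set whose complement is Lebesgue null. For every compact set $K$ of regular biases there is a constant $C$ such that, for all $P$ and all $\delta>0$,*
$$\int_K\Big(|A_\delta-\overline A_\delta|+|A_\delta-A^u_\delta|\Big)\,db\ \le\ C\,\delta^{2p/(p+1)} .$$

*For every $P$, the following hold for almost every $b$ as $\delta\to0$.*

*(ii) We have*
$$A_\delta=\overline A_\delta+o(\delta)=A^u_\delta+o(\delta).$$
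*For $p<\infty$, both remainders are $O(\delta^{2p/(p+1)}\log^2(1/\delta))$.*

*(iii) The limit $\kappa=\lim_{t\downarrow0}t^{-1}\mathbf E_P[a\,\mathbf 1\{0<g\le t\}]$ exists and is finite, and*
$$A-A_\delta=(p+1)^{1/(p+1)}(\kappa\delta)^{p/(p+1)}+o(\delta^{p/(p+1)}).$$
*For $p=\infty$ the right side is $\kappa\delta+o(\delta)$.*

*(iv) If $p\ge2$, then $A^u_\delta-A^l_\delta=o(\delta)$. If $\kappa>0$ and $1<p<\infty$, then $A^l_\delta$, $A_\delta$, $\overline A_\delta$ and $A^u_\delta$ differ by $O(\delta^{2p/(p+1)})$.*

In particular, (ii)–(iv) hold with probability one once arbitrarily small Gaussian noise is added to the biases of a trained network. The distribution $P$ may be singular and may charge saturated pixels.

The proof is in Appendix C. The difficulty comes from images that are close both to the decision boundary and to a change of pattern. For these images $\tau$ can be wrong by a constant factor, and a distributional attacker may spend its whole budget on them. We show that, on average over the biases, including or excluding them hardly changes the value of the allocation problem.

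To state this, give each pattern $\alpha$ of label $y$ its own copy of $(\mathcal X,P_y)$. For $\Gamma>0$, let $\Delta^\pm_\delta$ be the value $\mathsf K_\delta$, with cost $\tau_\alpha(x)$, on
$$\Omega^\pm=\{(x,\alpha):\ g_\alpha(x)>0,\ \tau_\alpha(x)<\infty,\ \gamma_\alpha(x)\ge\mp\Gamma\tau_\alpha(x)\}.$$

**Proposition 5.2.** *Let Assumption 4.1 hold, let $1<p<\infty$ and let $K$ be a compact set of biases. There is $C$ such that, for all $P$ and all $\delta>0$,*
$$\int_K\ \sup_{\delta'\le\delta}\big(\Delta^+_{\delta'}-\Delta^-_{\delta'}\big)\,db\le C\delta^{2p/(p+1)} .$$

**Comparison with Earlier Bounds.** By (ii), $\overline A_\delta$ dominates, up to $o(\delta)$, every asymptotically valid lower bound. By (iii), no bound of the form (1) holds when $p<\infty$ and $\kappa>0$.

This does not contradict Bai et al. Their Assumption 5.1(ii) requires $\mathcal W_p(Q(\cdot|S),P(\cdot|S))=o(\delta)$ for $Q\in B_\delta(P)$. Read uniformly over the ball, it fails whenever $A>0$. Indeed, take a set $E$ of positive mass on which $g$ is bounded below by a positive constant and $x_1$ stays on one side of $1/2$. Translate $E$ by a distance $\delta$ along the first axis, towards the other side. For small $\delta$ it stays in $S$, and the conditional mean moves by $\delta P(E)/A$. This is a lower bound for the conditional Wasserstein distance.

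The Lipschitz radius $g/L$ alone, of the kind evaluated by Yam and Lau (2026), gives the expansion in (iii) with $\kappa$ replaced by $L\lim_{t\downarrow0}t^{-1}P(0<g\le t)$; see Lemma A.1(iv). Whenever this number exceeds $\kappa$, that certificate is off by order $\delta^{p/(p+1)}$. In (iv), loose values of $L$ and $H$ affect only the remainder.

**Explicit Constants.** The constant in Theorem 5.1(i) involves a sum over patterns. A bound with an explicit constant is also available, at the price of a smaller exponent when $p<\infty$.

**Proposition 5.3.** *Let Assumption 4.1 hold and let $b$ be random. Suppose that, for each label, each coordinate of $\beta(b)$ has conditional density at most $\zeta$ given the preceding coordinates. Put $\Theta=\zeta H+2D\zeta^2L^2$. Then, for all $P$ and all $\delta>0$,*
$$\mathbb E|A_\delta-\overline A_\delta|\le\begin{cases}(1+p/2)\,(\Theta\delta^2)^{p/(p+2)},&1<p<\infty,\\ \Theta\delta^2,&p=\infty.\end{cases}$$

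For both standard cases in Section 4, the hypothesis holds if the biases are independent with densities at most $\zeta$.

**Bounds on Out-of-Sample Performance.** Let $\check A^l_\delta$ and $\check A^u_\delta$ be computed from $M$ i.i.d. test images that are independent of the network.

**Corollary 5.4.** *With probability at least $1-4e^{-2M\varepsilon^2}$, for all $\delta>0$,*
$$\check A^l_\delta-\varepsilon\le A_\delta\le\check A^u_\delta+\varepsilon,$$
*and this interval has length at most $4\varepsilon+A^u_\delta-A^l_\delta$. For $p\ge2$ and almost every $b$, the length is thus at most $4\varepsilon+o(\delta)$.*

Both results are proved in Appendix D.

## 6 Sharpness

The quantity $\overline A_\delta$, like the constant in (1), depends only on the law of $(x,y,f(x),\nabla f(x))$ under $P$ when $f$ is smooth and $m=2$. The next result limits what any such quantity can achieve. Its proof is in Appendix E.

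**Proposition 6.1.** *Let $n\ge2$, $m=2$ and $1\le p\le\infty$, and use any $l_r$ norm.*

*(i) There are a distribution $P$, two softplus networks and $c,\delta_0>0$ with the following property. For every common output bias with $|b_1-b_2|\le1/4$, the networks have equal logits and input gradients on the support of $P$. Yet their adversarial accuracies differ by at least $c\delta^{2p/(p+1)}$ for all $\delta\le\delta_0$.*

*(ii) There are a distribution $P$, two ReLU networks and $c>0$ such that the networks agree in a neighbourhood of $P$-almost every image. Yet their adversarial accuracies differ by at least $c\delta^{p/(p+1)}$ for all small $\delta$.*

By (i), the exponent in Theorem 5.1(i) is optimal among all such estimates, and an $o(\delta)$ error is impossible for $p=1$. By (ii), some biases must be excluded.

## 7 Limitations and future work

**Limitations.** The enclosure (4) is valid at every budget, but our tightness results concern small budgets and their constants can be large. We report no experiments. At the standard benchmark budgets, Yam and Lau (2026) find that one-step margins can overstate robustness considerably. Assumption 4.1 gives each ReLU unit its own bias, so a convolutional ReLU network is covered only when its biases are perturbed without tying.

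**Future work.** We do not know whether the logarithm in Theorem 5.1(ii) is needed when $\kappa=0$. For $\kappa=0$ and $1<p<2$ we prove first-order exactness of the estimate and the attack, but not of the certificate.

## A Budget Allocation

For $p<\infty$, an optimal $w$ takes the cheapest points first. Thus, if $h$ is the increasing rearrangement of $c^p$, then $\mathsf K_\delta(c)$ is the largest $k\le\nu(\Omega)$ with $\int_0^kh\le\delta^p$.

*Proof of (2).* Given $Q\in B_\delta(P)$, take an optimal coupling and let $w(z)$ be the conditional probability that $z\in S$ is sent to $S^c$. Then $Q(S)\ge A-\int_Sw\,dP$. Moreover $\int_Sw\rho^p\,dP\le\delta^p$ if $p<\infty$, and $w=0$ almost surely on $\{\rho>\delta\}$ if $p=\infty$. Hence $A_\delta\ge A-\mathsf K_\delta(\rho)$. Moving an optimal fraction $w(z)$ to a measurably chosen nearest misclassified point gives equality. ∎

**Lemma A.1.** *Let $1<p<\infty$ and $\delta>0$.*

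*(i) We have*
$$\mathsf K_\delta(c)=\inf_{t>0}\Big\{(\delta/t)^p+\int_0^1F_c(tu^{1/p})\,du\Big\}.$$
*In particular, $\mathsf K_\delta(c)\le(\delta/t)^p+F_c(t)$ for all $t>0$.*

*(ii) If $c'\le c+Cc^2$ on $\{c\le t_0\}$, then, with $C'=\max\{pC,1/t_0\}$,*
$$\mathsf K_\delta(c)\le\mathsf K_\delta(c')+C'\delta\,\mathsf K_\delta(c)^{1/q}.$$

*(iii) If $E^-\subset E^+\subset\{t/2<c\le t\}$ and $\delta'\le\delta$, then*
$$\mathsf K_{\delta'}(c;E^+)-\mathsf K_{\delta'}(c;E^-)\le2^p\big(\mathsf K_\delta(c;E^+)-\mathsf K_\delta(c;E^-)\big).$$

*(iv) If $F_c(t)=\kappa t+o(t)$ as $t\to0$, then $\mathsf K_\delta(c)=(p+1)^{1/(p+1)}(\kappa\delta)^{p/(p+1)}+o(\delta^{p/(p+1)})$.*

*Proof.* (i) Integrating $w\le w(c/t)^p+(1-(c/t)^p)^+$ gives "$\le$". If the budget does not cover all points of finite cost, equality holds for the optimal $w$ when $t$ is its cut-off. Otherwise let $t\to\infty$.

(ii) Let $w$ be optimal for $c$. Then $w'=w(1+Cc)^{-p}\mathbf 1\{c\le t_0\}$ is feasible for $c'$, and $w'\ge w-C'wc$. By Hölder's inequality, $\int wc\,d\nu\le\delta(\int w\,d\nu)^{1/q}$.

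(iii) Let $k_\pm$ and $k'_\pm$ be the values on $E^\pm$ at budgets $\delta$ and $\delta'$.

If $k_+=\nu(E^+)$, then $k'_+-k'_-\le\nu(E^+\setminus E^-)\le k_+-k_-$. If $k'_-=\nu(E^-)$, then $k_-=k'_-$ and the claim follows from $k'_+\le k_+$.

In the remaining case, let $h_\pm$ be the increasing rearrangements of $c^p$ on $E^\pm$. Then $h_+\le h_-$ on their common domain, and
$$\int_0^{k'_+}h_+\le\delta'^p=\int_0^{k'_-}h_-,\qquad \int_0^{k_-}h_-\le\delta^p=\int_0^{k_+}h_+ .$$
Therefore
$$\int_{k'_-}^{k'_+}h_+\le\int_0^{k'_-}(h_--h_+)\le\int_0^{k_-}(h_--h_+)\le\int_{k_-}^{k_+}h_+ .$$
The claim follows because $(t/2)^p\le h_+\le t^p$.

(iv) If $\kappa=0$, use (i) with $t=\lambda\delta^{p/(p+1)}$, and let $\delta\to0$ and then $\lambda\to\infty$. If $\kappa>0$, then $h(u)\sim(u/\kappa)^p$ as $u\to0$. Hence $\delta^p\sim\mathsf K_\delta(c)^{p+1}/((p+1)\kappa^p)$. ∎

The infimum in (i) may be taken over rational $t$, so all allocation values below are measurable in $b$. They are also concave in $\delta^p$, hence continuous in $\delta>0$.

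## B Geometry of the Decision Boundary

For a pattern $\alpha=(y,\epsilon)$, surjectivity of $\beta$ gives bias directions $u_y$ and $v_\alpha$ with
$$\beta(u_y)=e_D,\qquad\beta(v_\alpha)=(I-\Lambda E_\alpha)(2\epsilon_1-1,\dots,2\epsilon_{D-1}-1,0)^\top .$$
The last column of $\Lambda$ vanishes, so these directions act as follows.

- Replacing $b$ by $b+ru_y$ adds $r$ to $g(\cdot,y)$ and to every $g_\alpha$ of label $y$. For that label it leaves $\gamma_\alpha$, $\alpha(z)$ and $\omega_z$ unchanged.
- Replacing $b$ by $b+sv_\alpha$ adds $s$ to $\gamma_\alpha$. It leaves $g_\alpha$ and $\tau_\alpha$ unchanged.

For $D\ge2$ the two directions are linearly independent. For $D=1$ we have $\gamma_\alpha=\infty$, and $v_\alpha$ is not needed.

**Lemma B.1.** *The regular biases form an open set with null complement. For each compact set $K$ of regular biases there is $\eta>0$ with the following property. For all $b\in K$ and all $(x,y)$, some $x'\in\mathcal X$ satisfies*
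$$\langle\nabla g_\alpha(x),x'-x\rangle\le-\eta\quad\text{for every $\alpha$ of label $y$ with }|g_\alpha(x)|\le\eta. \tag{5}$$

*Proof.* Fix a regular $b_0$ and a point $(x_0,y)$, and take $x'$ from the definition of regularity. For small $\eta>0$, each pattern of label $y$ satisfies either $|g_\alpha(x_0)|>\eta$ or $\langle\nabla g_\alpha(x_0),x'-x_0\rangle<-\eta$. These strict inequalities persist near $(b_0,x_0)$, and (5) is preserved when $\eta$ decreases. Compactness gives openness, for each label separately, and a uniform $\eta$ on $K$.

Now suppose regularity fails at $(x,y)$. Let $\mathcal I\ne\emptyset$ be the set of patterns of label $y$ with $g_\alpha(x)=0$. By the minimax theorem there are convex weights $\lambda_\alpha$ such that
$$\Big\langle\sum_{\alpha\in\mathcal I}\lambda_\alpha\nabla g_\alpha(x),\,x'-x\Big\rangle\ge0\quad\text{for all }x'\in\mathcal X .$$
Let $\mathcal F$ be the relatively open face of $\mathcal X$ containing $x$. Then $(x,\lambda)$ is a critical point, with value $0$, of the smooth function
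$$\Phi(x,\lambda)=\sum_{\alpha\in\mathcal I}\lambda_\alpha g_\alpha(x)\quad\text{on}\quad\mathcal F\times\Big\{\lambda\in\mathbb R^{\mathcal I}:\sum_\alpha\lambda_\alpha=1\Big\}.$$
The shift $b\mapsto b+ru_y$ adds $r$ to $\Phi$, and there are finitely many pairs $(\mathcal I,\mathcal F)$. By Sard's theorem, regularity for the label $y$ fails only on a null subset of each line in direction $u_y$. Fubini's theorem completes the proof. ∎

**Lemma B.2.** *Let $K$ be a compact set of regular biases. There are $t_0>0$, $C$ and $\Gamma\ge2L$ such that the following hold for all $b\in K$ and $z=(x,y)\in S$.*

*(a) If $\rho\le t_0$, some pattern $\alpha$ of label $y$ satisfies $g_\alpha(x)>0$, $\tau_\alpha(x)\le\rho+C\rho^2$ and $\gamma_\alpha(x)\ge-\Gamma\tau_\alpha(x)$.*

*(b) If $\tau\le t_0$ and $\gamma\ge2L\tau$, then $\rho^u\le\tau+C\tau^2$.*

*(c) If $\rho^l\le t_0$ and $\gamma\ge2L\rho^l$, then $\tau\le\rho^l+C(\rho^l)^2$.*

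*(d) If $g\le t_0$, then $\tau\le Cg$.*

*Proof.* Let $R$ be the diameter of $\mathcal X$. We take $t_0$ small in terms of $\eta$, $L$, $H$ and $R$.

*A correction step.* Suppose $0<g_\alpha(x)\le\eta/2$, and let $\ell$ be the linearization of $g_\alpha$ at $x$. By (5), some $\bar x\in\mathcal X$ has $\ell(\bar x)\le-\eta/2$. Let $x_1\in\mathcal X$ and $e,e'\ge0$ satisfy $\ell(x_1)\le e$ and $\theta:=2(e+e')/\eta\le1$. Then $x_2=(1-\theta)x_1+\theta\bar x$ lies in $\mathcal X$, and
$$\ell(x_2)\le-e',\qquad\|x_2-x_1\|\le2R(e+e')/\eta . \tag{6}$$

(a) Let $x^*$ be a nearest misclassified point, so that $g(x^*,y)=0$. Take $x'$ from (5) at $x^*$ and set
$$d=(x-x^*)+\frac{\rho}{2R}(x'-x^*).$$
For small $\theta>0$, the point $x^*+\theta d$ lies in $\mathcal X$ and is within $(1-\theta/2)\rho$ of $x$. Its margin is therefore positive.

Some pattern $\alpha$ is the forward pattern at these points along a sequence $\theta\downarrow0$. Passing to the limit and using (3) gives
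$$\gamma_\alpha(x^*)\ge0,\qquad g_\alpha(x^*)=0,\qquad\langle\nabla g_\alpha(x^*),d\rangle\ge0 .$$
By (5), $\langle\nabla g_\alpha(x^*),x-x^*\rangle\ge\eta\rho/(2R)$. Consequently
$$L\rho\ \ge\ g_\alpha(x)\ \ge\ \frac{\eta\rho}{2R}-H\rho^2\ \ge\ \frac{\eta\rho}{4R}.$$
Thus $\tau_\alpha(x)\ge\eta\rho/(4RL)$. With $\Gamma=\max\{2L,4RL^2/\eta\}$, we get $\gamma_\alpha(x)\ge-L\rho\ge-\Gamma\tau_\alpha(x)$.

Finally, the linearization of $g_\alpha$ at $x$ is at most $H\rho^2$ at $x^*$. Applying (6) with $x_1=x^*$, $e=H\rho^2$ and $e'=0$ gives the upper bound on $\tau_\alpha(x)$.

(b) Here $g\le L\tau\le\eta/2$. Apply (6) at a point realizing $\tau$, with $e=0$ and $e'=4H\tau^2$. It shows that $T=T(z)$ exists and that $\|T-x\|\le\tau+8RH\tau^2/\eta\le2\tau$. Hence $\gamma_{\alpha(z)}(T)\ge0$, and (3) gives
$$g(T,y)=g_{\alpha(z)}(T)\le-4H\tau^2+H(2\tau)^2=0 .$$

(c) Since $\gamma/L>\rho^l$, the definition of $\rho^l$ forces $\tau_H\le\rho^l$. Also $g\le L\rho^l\le\eta/2$. Some $x_1\in\mathcal X$ within $\tau_H$ of $x$ has $\ell_z(x_1)\le H\tau_H^2$. Apply (6) with $e=H\tau_H^2$ and $e'=0$.

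(d) Apply (6) with $x_1=x$, $e=g(z)$ and $e'=0$. ∎

## C Bounds on Adversarial Accuracy

Constants $C$ may change from line to line. They do not depend on $P$, $\delta$, $t$ or $b\in K$.

*Proof of Proposition 5.2.* If $D=1$, then $\Omega^+=\Omega^-$. So assume $D\ge2$. For a pattern $\alpha$ of label $y$ and $t\in\{2^j:j\in\mathbb Z\}$, define, under $P_y$,
$$k_{\alpha,t}(b,\delta)=\mathsf K_\delta\big(\tau_\alpha;\ \{g_\alpha>0,\ t/2<\tau_\alpha\le t,\ \gamma_\alpha\ge0\}\big).$$
Replacing $b$ by $b\pm\Gamma tv_\alpha$ only changes the last condition, to $\gamma_\alpha\ge\mp\Gamma t$.

Split $\Omega^\pm$ into blocks according to $\alpha$ and the interval $(t/2,t]$ containing $\tau_\alpha$. The block of $\Omega^+$ is contained in the set used at $b+\Gamma tv_\alpha$. The block of $\Omega^-$ contains the set used at $b-\Gamma tv_\alpha$.

An optimal allocation for $\Delta^+_{\delta'}$ spends some amount $\delta_{\alpha,t}^p$ on each block, with $\sum\delta_{\alpha,t}^p\le\delta'^p$. Spending the same amounts on the blocks of $\Omega^-$ is feasible. Hence, for $\delta'\le\delta$,
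$$\begin{aligned}\Delta^+_{\delta'}-\Delta^-_{\delta'}&\le\sum_{\alpha,t}\big[k_{\alpha,t}(b+\Gamma tv_\alpha,\delta_{\alpha,t})-k_{\alpha,t}(b-\Gamma tv_\alpha,\delta_{\alpha,t})\big]\\&\le2^p\sum_{\alpha,t}\big[k_{\alpha,t}(b+\Gamma tv_\alpha,\delta)-k_{\alpha,t}(b-\Gamma tv_\alpha,\delta)\big],\end{aligned} \tag{7}$$
where the second line is Lemma A.1(iii). The last sum depends neither on $\delta'$ nor on the allocation.

Fix one term and write $b=b_0+ru_y+sv_\alpha$, with $b_0$ in a complementary subspace. For $b\in K$, both $b_0$ and $r$ stay in bounded sets. The function $k(s)=k_{\alpha,t}(b,\delta)$ is nondecreasing in $s$, and
$$0\le k(s)\le\bar k:=\min\{(2\delta/t)^p,\ P_y(0<g_\alpha\le Lt)\}.$$
The bound $\bar k$ does not depend on $s$. Therefore
$$\int_{\mathbb R}\big[k(s+\Gamma t)-k(s-\Gamma t)\big]\,ds\le2\Gamma t\,\bar k .$$
Since $\int_{\mathbb R}P_y(0<g_\alpha\le Lt)\,dr\le Lt$, the integral of this term over $K$ is at most $Ct\min\{(\delta/t)^p,t\}$.

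Put $t_*=\delta^{p/(p+1)}$. As $p>1$, summing over dyadic $t$ gives
$$\sum_{t\le t_*}t^2+\delta^p\sum_{t>t_*}t^{1-p}\le Ct_*^2 .$$
There are finitely many patterns, so (7) proves the claim. ∎

Next we compare the four radii away from pattern changes. Let
$$\mathcal N_t=\{0<g\le Lt,\ \gamma\le4Lt\},\qquad N(t)=P(\mathcal N_t).$$

**Lemma C.1.** *Let $K$ be a compact set of regular biases. There are $t_1>0$ and $C$ such that, for $b\in K$, $t\le t_1$ and $c,c'\in\{\rho^l,\rho,\rho^u,\tau\}$,*
$$c'\le c+Cc^2\quad\text{on }\{c\le t\}\setminus\mathcal N_t, \tag{8}$$
$$F_\tau(t-Ct^2)-N(t)\le F_c(t)\le F_\tau(t+Ct^2)+N(t). \tag{9}$$
*Moreover, $\int_KN(t)\,db\le Ct^2$.*

*Proof.* The smallest of the four radii is $c_0=\min\{\rho^l,\tau\}\ge g/L$, and the largest is $\max\{\rho^u,\tau\}$. On the set in (8) we have $c_0\le t$, so $g\le Lt$ and $\gamma>4Lt$.

If $c_0=\tau$, apply Lemma B.2(b). If $c_0=\rho^l$, apply Lemma B.2(c), which gives $\tau\le2t$ for small $t$, and then Lemma B.2(b). In both cases the largest radius is at most $c_0+Cc_0^2$. This proves (8), and (9) follows.

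Finally,
$$N(t)\le\sum_\alpha P_y\big(|g_\alpha|\le4Lt,\ |\gamma_\alpha|\le4Lt\big), \tag{10}$$
where $y$ is the label of $\alpha$. Integrating each term along $u_y$ and $v_\alpha$ gives the last claim. ∎

**Lemma C.2.** *Fix $P$. For almost every $b$, the limit $\kappa$ exists and is finite, $F_\tau(t)=\kappa t+o(t)$, and $N(t)=O(t^2)$. For almost every $b$ with $\kappa=0$, we have $N(t)=o(t^2)$.*

*Proof.* We use Lebesgue's differentiation theorem for finite measures on lines and planes of biases, and then Fubini's theorem.

*The limit.* Fix $y$ and a line $b_0+ru_y$. On this line $g=\phi+r$, where $\phi$ and $\omega_z$ do not depend on $r$. Here $\omega_z$ and $a(z)$ are defined for all $z$ by the formulas of Section 4.

For bounded $h\ge0$, let $\mathcal D_h(r)$ be the density at $-r$ of the absolutely continuous part of $\phi_\#(hP_y)$. The map $h\mapsto\mathcal D_h$ is linear and monotone, and $\int\mathcal D_h\,dr\le\int h\,dP_y$. The contribution of the label $y$ to $\kappa$ exists and equals $\mathcal D_a(r)$ for almost every $r$.

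If $h$ is simple, differentiating on each of its level sets gives
$$t^{-1}P_y(0<\phi+r\le th)\to\mathcal D_h(r)\quad\text{for almost every }r .$$
We have $\omega_z(t)/t\uparrow a(z)\le L$ as $t\downarrow0$. So there are simple functions $h_j^\pm\ge0$ with
$$h_j^-\le\omega_z(t)/t\le a\le h_j^+\quad\text{for }t\le1/j,\qquad\int(h_j^+-h_j^-)\,dP_y\to0 .$$
For almost every $r$, the number $\mathcal D_a(r)$ and all limit points of $t^{-1}P_y(0<g\le\omega_z(t))$ lie in $[\mathcal D_{h_j^-}(r),\mathcal D_{h_j^+}(r)]$ for every $j$. The lengths of these intervals have infimum zero almost everywhere. Since $\tau\le t$ is equivalent to $g\le\omega_z(t)$, summing over $y$ gives $F_\tau(t)/t\to\kappa$.

*The bounds on $N$.* For $D=1$ we have $N=0$. Otherwise fix $\alpha$ and a plane $b_0+ru_y+sv_\alpha$. Let $\mu$ be the image of $P_y$ under $(-g_\alpha,-\gamma_\alpha)$, evaluated at $b_0$. Let $\varphi$ be the density of its absolutely continuous part.

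The corresponding term of (10) is the $\mu$-measure of a square centred at $(r,s)$. For almost every $(r,s)$ it equals $(8Lt)^2(\varphi(r,s)+o(1))$. Hence $N(t)=O(t^2)$.

It remains to show that $\kappa>0$ almost everywhere on $\{\varphi>0\}$. Put $\Psi(r,s)=\int_{-\infty}^s\varphi(r,s')\,ds'$. By (3), for almost every $(r,s)$,
$$P(0<g\le t)\ge P_y(0<g_\alpha\le t,\ \gamma_\alpha>0)\ge\int_{r-t}^r\Psi(r',s)\,dr'=t\,\Psi(r,s)+o(t).$$
For fixed $r$, the set $\{s:\Psi(r,s)=0\}$ is an initial interval on which $\varphi(r,\cdot)$ vanishes almost everywhere. So $\Psi>0$ almost everywhere on $\{\varphi>0\}$. At a regular bias, Lemma B.2(d) gives $F_\tau(Ct)\ge P(0<g\le t)$ for small $t$. Thus $\Psi(r,s)>0$ implies $\kappa>0$. ∎

*Proof of Theorem 5.1.* The first sentence of (i) is Lemma B.1. The regular set is a countable union of compact sets, so it suffices to work on one such set $K$.

*Parts (i) and (ii) for $p<\infty$.* Take $\Gamma$ from Lemma B.2. By (3), the map $z\mapsto(x,\alpha(z))$ identifies $\{z\in S:\tau<\infty,\ \gamma\ge\Gamma\tau\}$ with $\Omega^-$. It also embeds $S\cap\{\tau<\infty\}$ in $\Omega^+$, preserving mass and cost. Thus
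$$\Delta^-_\delta\le\mathsf K_\delta(\tau)\le\Delta^+_\delta .$$
Apply Lemma A.1(ii) twice. First work on $\Omega^-$ with $c=\tau$ and $c'=\rho^u$, using Lemma B.2(b). Then work on $S$ with $c=\rho$ and
$$c'(x,y)=\min\{\tau_\alpha(x):\ (x,\alpha)\in\Omega^+,\ \alpha\text{ of label }y\},$$
using Lemma B.2(a). The latter cost satisfies $\mathsf K_\delta(c')\le\Delta_\delta^+$. We obtain
$$\Delta^-_\delta-C\delta\,\mathsf K_\delta(\tau)^{1/q}\le\mathsf K_\delta(\rho^u)\le\mathsf K_\delta(\rho)\le\Delta^+_\delta+C\delta\,\mathsf K_\delta(\rho)^{1/q}.$$
Both $\rho$ and $\tau$ are at least $g/L$. Hence the quantity
$$e_b(\delta):=\sup_{\delta'\le\delta}\big(|A_{\delta'}-\overline A_{\delta'}|+|A_{\delta'}-A^u_{\delta'}|\big)$$
satisfies
$$e_b(\delta)\le2\sup_{\delta'\le\delta}(\Delta^+_{\delta'}-\Delta^-_{\delta'})+C\delta\,\mathsf K_\delta(g/L)^{1/q}. \tag{11}$$

Integrating along $u_y$ for each label gives $\int_KP(0<g\le Lt)\,db\le Ct$. Lemma A.1(i) with $t=\delta^{p/(p+1)}$ then gives $\int_K\mathsf K_\delta(g/L)\,db\le C\delta^{p/(p+1)}$. By Hölder's inequality, the last term of (11) has integral at most
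$$C\delta^{1+(p-1)/(p+1)}=C\delta^{2p/(p+1)} .$$
With Proposition 5.2, this gives $\int_Ke_b(\delta)\,db\le C\delta^{2p/(p+1)}$, which proves (i).

It follows that $\sum_{j\ge1}j^{-2}\,2^{2jp/(p+1)}e_b(2^{-j})$ is integrable over $K$, hence finite almost everywhere. Since $e_b$ is monotone and $2p/(p+1)>1$, part (ii) follows.

*Part (i) for $p=\infty$.* It suffices to treat small $\delta$. Put $\delta_\pm=\delta\pm C\delta^2$. By (9), the four values $F_c(\delta)$ lie in an interval of length
$$2N(\delta)+P\big(\omega_z(\delta_-)<g\le\omega_z(\delta_+)\big).$$
The first term has integral $O(\delta^2)$ by Lemma C.1. So does the second, by integration along $u_y$ for each label, because $\omega_z$ is $L$-Lipschitz and unchanged by that shift.

*Part (iii), and the remaining claims for $p=\infty$.* From now on, fix a regular $b$ for which Lemma C.2 holds. By (9), all four radii satisfy $F_c(t)=\kappa t+o(t)$. For $p=\infty$ this proves (ii), (iii) and (iv). For $p<\infty$, Lemma A.1(iv) proves (iii) and shows that $\mathsf K_\delta(c)=O(\delta^{p/(p+1)})$ for all four radii.

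*Part (iv) for $p<\infty$.* Let $c,c'$ be any two of the radii and let $t\le t_1$. An optimal allocation for $c$ puts mass at most $(\delta/t)^p$ on $\{c>t\}$ and at most $N(t)$ on $\mathcal N_t$. On the rest of $S$ we apply (8) and Lemma A.1(ii). This gives
$$\mathsf K_\delta(c)\le\mathsf K_\delta(c')+O(\delta^{2p/(p+1)})+N(t)+(\delta/t)^p, \tag{12}$$
with the $O$-term independent of $t$. The last term can be dropped if $F_c(t)\ge\mathsf K_\delta(c)$, since the optimal allocation is then supported on $\{c\le t\}$.

If $\kappa>0$, that condition holds for $t=\lambda\delta^{p/(p+1)}$ with a large fixed $\lambda$ and all small $\delta$. Then $N(t)=O(\delta^{2p/(p+1)})$, which proves the second claim of (iv). It also proves the first claim in this case.

If $\kappa=0$ and $p\ge2$, take $t=\lambda\sqrt\delta$. Then $N(t)=o(\delta)$ by Lemma C.2, and $(\delta/t)^p\le\delta/\lambda^2$ for small $\delta$. By (12),
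$$\limsup_{\delta\to0}\frac{A^u_\delta-A^l_\delta}{\delta}\le\lambda^{-2}.$$
Letting $\lambda\to\infty$ completes the proof. ∎

## D Explicit and Out-of-Sample Bounds

*Proof of Proposition 5.3.* Let
$$\omega^*_z(t)=g(z)-\min\{g(x',y):\ x'\in\mathcal X,\ \|x'-x\|\le t\}.$$
Then $F_\rho(t)=P(0<g\le\omega_z^*(t))$ and $F_\tau(t)=P(0<g\le\omega_z(t))$. Both thresholds lie in $[0,Lt]$ and depend on $b$ only through $\beta_1,\dots,\beta_{D-1}$. By (3),
$$|\omega^*_z(t)-\omega_z(t)|\le Ht^2+Lt\,\mathbf 1\{\gamma(z)\le Lt\}.$$
For fixed $z$, each $s_i$ equals $\beta_i$ plus a function of the preceding coordinates. So $\mathbb P(\gamma(z)\le Lt)\le2D\zeta Lt$, and $g(z)$ has conditional density at most $\zeta$ given $\beta_1,\dots,\beta_{D-1}$. Hence
$$\mathbb E|F_\rho(t)-F_\tau(t)|\le\Theta t^2 ,$$
which is the claim for $p=\infty$.

For $p<\infty$, restrict the infimum in Lemma A.1(i) to $t\le\bar t$. This raises it by at most $(\delta/\bar t)^p$, because the integral term is nondecreasing in $t$. That term equals $\int_0^tF_c(u)\,pu^{p-1}t^{-p}\,du$. Therefore
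$$|A_\delta-\overline A_\delta|\le(\delta/\bar t)^p+p\int_0^{\bar t}|F_\rho(u)-F_\tau(u)|\,\frac{du}{u}.$$
The expectation of the right side is at most $(\delta/\bar t)^p+p\Theta\bar t^{\,2}/2$. Choose $\bar t^{\,p+2}=\delta^p/\Theta$. ∎

*Proof of Corollary 5.4.* Extend $c\in\{\rho^l,\rho^u\}$ by $0$ on $S^c$. By Lemma A.1(i),
$$A-\mathsf K_\delta(c)=\sup_{t>0}\Big\{\int_0^1P(c>tu^{1/p})\,du-(\delta/t)^p\Big\}$$
for $p<\infty$. For $p=\infty$ it equals $P(c>\delta)$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $M$ i.i.d. variables is uniformly within $\varepsilon$ of the true one with probability at least $1-2e^{-2M\varepsilon^2}$. Applied to both radii, it gives $|\check A^l_\delta-A^l_\delta|\le\varepsilon$ and $|\check A^u_\delta-A^u_\delta|\le\varepsilon$ for all $\delta$. Now use (4) and Theorem 5.1(iv). ∎

## E Sharpness

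*Proof of Proposition 6.1.* Write $\xi=x-(\frac12,\dots,\frac12)$. In both examples all images have label $1$, and $\xi_i=0$ for $i\ge2$. Primes refer to the second network.

(i) Let $\xi_1$ be uniform on $[-\frac12,\frac12]$. The softplus function $\sigma(u)=\log(1+e^u)$ satisfies $\sigma(u)-\sigma(-u)=u$. Put
$$\chi(u)=\sigma(u)+\sigma(-u)-2\sigma(0)=2\log\cosh(u/2).$$
Then $\chi$ and its derivative vanish at $0$, and $\chi(u)\ge u^2/5$ for $|u|\le\frac12$. The maps
$$f=(\xi_1+\xi_2+b_1,\ b_2),\qquad f'=(\xi_1+\xi_2-\chi(\xi_2)+b_1,\ b_2)$$
are softplus networks with one hidden layer. They agree to first order on the support of $P$. On $S$ their common margin $g$ is at most $\frac34$ almost surely, and it has density $1$ on $(0,\frac14]$.

For $f$, decreasing $\xi_1$ and $\xi_2$ by $g/2$ is feasible and optimal. So $\rho=\lambda g$ with $\lambda=2^{1/r-1}$. For $f'$, it suffices to decrease both by $d=\frac g2(1-\frac g{100})$, because $g-2d=g^2/100\le d^2/5$. Hence $\rho'\le\lambda g(1-g/100)$.

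Let $\delta$ be small and put $\Delta=\mathsf K_\delta(\rho)$. For $p<\infty$ we have $\delta^p=\lambda^p\Delta^{p+1}/(p+1)$. Set $\Delta'=\Delta\big(1+\frac{\Delta}{200(p+1)}\big)$. Misclassifying $\{0<g\le\Delta'\}$ under $f'$ costs at most
$$\lambda^p\int_0^{\Delta'}u^p\Big(1-\frac u{100}\Big)du\le\delta^p\Big(1+\frac{\Delta}{200(p+1)}\Big)^{p+1}\Big(1-\frac\Delta{200}\Big)\le\delta^p .$$
For $p=\infty$ we have $\Delta=\delta/\lambda$, and $\rho'\le\delta$ on $\{0<g\le\Delta(1+\Delta/100)\}$.

In both cases $\mathsf K_\delta(\rho')-\mathsf K_\delta(\rho)$ is at least a constant times $\Delta^2$. Since $\Delta^2$ is a constant times $\delta^{2p/(p+1)}$, the claim follows from (2).

(ii) Let $\xi_1$ be uniform on $(0,\frac12]$, and take
$$f=(\xi_1,\,0),\qquad f'=\big(\xi_1-(4\xi_2-\xi_1)^+,\,0\big).$$
These ReLU networks agree near every point with $\xi_1>0$ and $\xi_2=0$. We have $\rho=\xi_1$, while moving to $\xi_2=\xi_1/2$ shows that $\rho'\le\rho/2$. For small $\delta$, the value $\mathsf K_\delta(\rho)$ is a positive constant times $\delta^{p/(p+1)}$, and
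$$\mathsf K_\delta(\rho')\ge\mathsf K_{2\delta}(\rho)=2^{p/(p+1)}\,\mathsf K_\delta(\rho).$$
The claim again follows from (2). ∎
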